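# Trading Capacity for Memory in Consumption MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much simpler the strategies of a finite consumption Markov decision process become when its capacity is multiplied by $1+\varepsilon$, where $0<\varepsilon\le1$. With the original capacity, a strategy may need about one memory state per reload state. For positive reachability, almost-sure reachability and almost-sure Büchi objectives, we prove that $O(1/\varepsilon)$ memory states suffice with the larger capacity, whatever the size of the model. The strategy never reads the resource level, never exhausts the resource, and wins from every state and initial load that was winning originally. A strategy that does read the level needs no memory and $O(1/\varepsilon)$ thresholds per state. Both bounds are optimal up to a constant factor.

Sure reachability behaves differently. For decreasing models (every cycle consumes some resource) with at most $\rho$ reload states, both quantities are $\Theta(\varepsilon^{-1}\log\rho)$ in the worst case, provided that $\varepsilon\le1/4$ and $\rho\ge\varepsilon^{-2}$. For decreasing models, all our strategies can be computed in polynomial time.

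**Index Terms**—consumption Markov decision process, finite memory, resource augmentation, strategy synthesis

## I. Introduction

A vehicle with a barely sufficient battery has to make fine distinctions. At a single junction, slightly different charge levels may call for many different decisions. One expects a larger battery to permit a simpler controller, and this paper determines the rate of exchange.

We work with the *consumption Markov decision processes* (CMDPs) of Blahoudek et al. [1], [2]. Actions consume a resource and have random outcomes, and *reload states* restore the resource to a fixed capacity. The strategies of [1] are *rule selectors*: in each state they compare the resource level with a list of *border levels* and choose an action accordingly. That representation was chosen because a finite transducer needs about as many states as the capacity to track the level.

Our question is the following. Suppose that a mission is feasible with capacity $\mathit{cap}$, and the agent is given capacity $(1+\varepsilon)\mathit{cap}$, with $0<\varepsilon\le1$. How many border levels per state does it need? How many memory states does it need if it cannot read the level at all?

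For positive reachability, almost-sure reachability and almost-sure Büchi objectives, the worst-case answer to both questions is $\Theta(1/\varepsilon)$ (Theorems 3 and 4). It does not depend on the number of states, actions or reloads, on the probabilities, or on the capacity. In particular, doubling the capacity brings the memory down to an absolute constant.

Spare capacity also saves time. For the two almost-sure objectives, our strategies reach a target in at most $Hp^{-H}$ expected steps, where $H=O(|S|/\varepsilon)$, $S$ is the state set and $p$ is the least positive transition probability. Without spare capacity, $2^{\Omega(|S|^2)}$ expected steps can be necessary already for $p=1/2$.

For *sure* reachability in decreasing CMDPs with at most $\rho$ reload states, the answer to both questions is $\Theta(\varepsilon^{-1}\log\rho)$, when $\varepsilon\le1/4$ and $\rho\ge\varepsilon^{-2}$ (Theorems 5 and 6).

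### A. Current approaches to strategy size

The algorithms of [1], [2], which build on consumption games [3], give selectors of polynomial size for the exact capacity. Controllers with counters have been used for mean-cost optimization in consumption systems [4], and interval strategies for one-counter MDPs [5].

The closest work comes from games with counters. Colcombet and Löding conjectured that a player who can win while keeping the counters bounded can do so with memory independent of the arena, at the price of a larger bound (see [6]). This holds for Büchi conditions on chronological arenas, in which every edge advances a clock [7], and in a width-dependent form on thin tree arenas [6].

Fijalkow, Horn, Kuperberg and Skrzypczak [6] refuted the conjecture, already for finite reachability games with one counter. For a constant-factor increase of the bound, their estimates give a lower bound of $\Omega(\log n/\log\log n)$ memory states on arenas of size $n$. Theorem 3 shows that, for one counter and our objectives, the conjectured trade-off does hold on every finite arena once the opponent is replaced by chance. The counter is still bounded on every run. Theorems 5 and 6 determine the order of the trade-off when outcomes are adversarial.

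### B. Why rounding is not enough

It is natural to group resource levels into $O(1/\varepsilon)$ intervals and to identify levels within an interval. But then an agent following one planned path may switch to another wherever the two cross. Each switch loses a little resource, and the losses add up.

Our main tool is a routing theorem for arbitrary directed graphs. It finds paths that make only a constant number of switches between consecutive reloads, and that together use each vertex only a constant number of times.

### C. Outline

Section II fixes the definitions. Sections III and IV prove the routing theorem, first for one starting point and then for all of them at once. Section V turns it into strategies and proves the matching lower bound. Section VI treats sure reachability.

## II. Preliminaries

### A. Consumption MDPs

A CMDP is a tuple $\mathcal C=(S,A,\Delta,\gamma,R,\mathit{cap})$ with finite sets of states $S$ and actions $A$, transition probabilities $\Delta(s,a,t)$, consumptions $\gamma(s,a)\in\mathbb N$, reload states $R\subseteq S$, and an integer capacity $\mathit{cap}\ge1$. Numbers are encoded in binary. We write $\mathit{Succ}(s,a)=\{t\mid\Delta(s,a,t)>0\}$. The CMDP is *decreasing* if every cycle has positive consumption. We assume this only where stated.

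A *configuration* $(s,l)$ consists of a state and a resource level. Playing $a$ there leaves the level $l-\gamma(s,a)$ if $s\notin R$, and $\mathit{cap}-\gamma(s,a)$ if $s\in R$. If this number is negative, the resource is *exhausted*.

For $\mathbf x\in(\mathbb N\cup\{\infty\})^S$, let
$$\mathit{AV}(\mathbf x,s,a)=\gamma(s,a)+\max_{t\in \mathit{Succ}(s,a)}\mathbf x(t).$$
An action $a$ *keeps* $\mathbf x$ at $(s,l)$ if the level it leaves is at least $\mathbf x(t)$ for all $t\in\mathit{Succ}(s,a)$. This property persists when $l$ or the capacity increases.

### B. Objectives and problems

A *strategy* maps an initial load and a history to an action. It is *safe* from $(s,d)$ if no compatible run exhausts the resource. Fix a target set $T\subseteq S$. In each of our four problems, a *winning* strategy must be safe, and it must visit $T$:

- with positive probability, for *positive reachability*;
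- with probability 1, for *almost-sure reachability*;
- infinitely often with probability 1, for *almost-sure Büchi*;
- on every compatible run, for *sure reachability*.

Given a problem, $\mathbf m(s)$ is the least $d\le\mathit{cap}$ such that some strategy wins from $(s,d)$, or $\infty$ if there is none. The vector $\mathbf z$ is defined in the same way for safety alone. These are the vectors $\mathbf{ml}$ of [1]. Clearly $\mathbf z\le\mathbf m$, higher loads remain winning, and both vectors take only the values $0$ and $\infty$ on $R$. For decreasing CMDPs, $\mathbf z$ and the vectors $\mathbf m$ of the first three problems are computable in polynomial time [1, Secs. IV–VII].

If $\mathbf z(s)<\infty$, the first action of a safe strategy from $(s,\mathbf z(s))$ keeps $\mathbf z$ there. We fix an action with this property as the *fallback* $f_s$. If $\mathbf z(s)=\infty$, the fallback is arbitrary.

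### C. Selectors, transducers and spare capacity

A *rule selector* assigns to each state a set of border levels, each with an action. At $(s,l)$ it plays the action of the largest border level of $s$ not exceeding $l$, or a fixed default action if there is none. Its *width* is the largest number of border levels of a state.

A *transducer* has a finite memory set $Q$, an initial memory state, an action map $Q\times S\to A$, and an update map $Q\times S\times S\to Q$ that reads the current and next state. It sees neither the level nor the initial load.

**Definition 1.** Let $\mathcal C_\varepsilon$ be $\mathcal C$ with capacity $\mathit{cap}_\varepsilon=\lfloor(1+\varepsilon)\mathit{cap}\rfloor$. A strategy is an *$\varepsilon$-witness* for a problem if it wins in $\mathcal C_\varepsilon$ from every $(s,d)$ with $\mathbf m(s)\le d\le\mathit{cap}_\varepsilon$.

The vectors $\mathbf m$ and $\mathbf z$ always refer to $\mathcal C$, so no extra initial load is granted. In algorithmic statements, $\varepsilon$ is rational.

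Our lower bounds count actions. A strategy that plays $k$ different actions in one state needs at least $k$ memory states as a transducer, and width at least $k-1$ as a selector.

## III. Rerouting a Single Walk

This section and the next concern only graphs. Stations will later stand for reload states, and waypoints for pairs of a state and a rounded level.

**Definition 2.** A *network* is a finite directed multigraph whose vertices are divided into *stations* and *waypoints*, together with a family of *legs*. A leg is a nonempty walk from a station to a station whose inner vertices are pairwise distinct waypoints.

- A *piece* is a nonempty contiguous part of a leg.
- A *block* is a nonempty concatenation of legs. A *sub-block* consists of consecutive legs of a block.
- A *route* is a walk from a station to a station with no station inside. It is a *$j$-route* if it is a concatenation of at most $j$ pieces.

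Two walks *meet* if they share a waypoint. Shared stations do not count.

We will replace a block by routes that have few pieces and that together visit no waypoint often. The intermediate objects are *itineraries*. An itinerary is a walk between stations that is divided into blocks and routes, with each route divided into pieces. These blocks and pieces are its *parts*. It is an *$(\ell,j)$-itinerary* if each waypoint lies in at most $\ell$ parts and each route has at most $j$ pieces. Parts at different positions count separately. A block counts once, however often it visits the waypoint.

### A. Avoiding a piece

The first lemma clears all blocks from a given piece $e$. Whenever the walk returns to an earlier point of $e$, we can close it up using $e$. Closed walks are convenient because they can be entered and left anywhere.

**Lemma 1.** Let $I$ be an $(\ell,j)$-itinerary with $j\ge3$, and let $e$ be a piece. There is a $(6\ell+18,\,2j)$-itinerary with the same ends that uses only edges of $I$ and $e$. Its blocks are sub-blocks of blocks of $I$, and none of them meets $e$.

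*Proof.* Let $P_1,\dots,P_n$ be, in order, the occurrences of legs in blocks of $I$ that meet $e$. If $n=0$, take $I$ itself. Otherwise choose on each $P_i$ a waypoint $x_i$ of $e$. We retain the portion of $I$ up to $x_1$ and the portion from $x_n$ on. Cutting an itinerary at a waypoint creates at most one additional part on each side. So a waypoint lies in at most $\ell+1$ parts of each retained portion.

If $x_n$ equals $x_1$ or comes after it on $e$, join the two portions along $e$. This creates one 3-route and proves the claim. Assume now that $x_n$ comes before $x_1$.

For every $i$ such that $x_{i+1}$ comes before $x_i$ on $e$, define a closed itinerary $C_i$. It starts at the last station of $P_i$, which we call its *base*. It follows $I$ up to $x_{i+1}$ on $P_{i+1}$, then $e$ up to $x_i$, and then $P_i$ back to the base. Its last route has three pieces, so $C_i$ is an $(\ell+3,j)$-itinerary. Its blocks do not meet $e$.

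Consider an edge of $e$ between $x_n$ and $x_1$. The sequence $x_1,\dots,x_n$ crosses it backwards at some step, so the edge belongs to some $C_i$. Hence there is a sequence $C'_1,\dots,C'_q$ of these closed itineraries in which $C'_1$ contains $x_1$, $C'_q$ contains $x_n$, and consecutive members meet. Take a shortest such sequence. Its nonconsecutive members do not meet, so every waypoint lies on at most two members.

Put $w_0=x_1$ and $w_q=x_n$, and for $0<i<q$ let $w_i$ be a common waypoint of $C'_i$ and $C'_{i+1}$. Join the retained portions as follows: for $i=1,\dots,q$, follow $C'_i$ from $w_{i-1}$ to its base, and then from its base to $w_i$.

A waypoint lies in at most $\ell+4$ parts of each of these two segments of $C'_i$. In total, it lies in at most $4(\ell+4)+2(\ell+1)=6\ell+18$ parts. The joints $w_i$ are separated from each other by stations. The route through a joint is thus an initial segment of one route or leg, followed by a final segment of another. It has at most $2j$ pieces. ∎

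### B. Separating the blocks

The second lemma isolates the remaining blocks, so that they can be treated independently.

**Lemma 2.** Let $I$ be an $(\ell,j)$-itinerary with $j\ge2$. There is a $(3\ell+2,\,j+2)$-itinerary with the same ends that uses only edges of $I$, and whose blocks $W_1,\dots,W_q$ are sub-blocks of blocks of $I$. Moreover, there are sets $\Sigma_1,\dots,\Sigma_q$, each of at most two pieces taken from blocks of $I$, such that:

1. the sets $V_i$, consisting of the waypoints on $W_i$ or on $\Sigma_i$, are pairwise disjoint;
2. every waypoint of $W_i$ that lies on a route of the new itinerary lies on $\Sigma_i$.

*Proof.* A *cut* deletes the portion of the walk between two occurrences of a waypoint. Cuts shorten the walk, so both phases below terminate.

*Phase 1.* While two different blocks meet, cut between an occurrence of a common waypoint in one and an occurrence in the other. The two truncated legs form a 2-route. Any remaining full legs of either block still form a block.

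Each original block survives, if at all, as one contiguous segment. That segment consists of at most one sub-block and at most two pieces. Each original route is retained or deleted as a whole. We therefore obtain a $(3\ell,j)$-itinerary $I'$ in which no two blocks meet.

*Phase 2.* Call the pieces of $I'$, and whatever later remains of them, *old*. While a block meets an old piece, cut between the two occurrences. The truncated leg of the block becomes a *new* piece.

If the block precedes the old piece, the cut deletes the beginning of the route containing that piece, including any new piece previously put there. It puts one new piece in its place. The other order is symmetric. Thus every route consists of a segment of a route of $I'$, with at most one new piece at each end.

Each block of $I'$ again survives as at most one sub-block and at most two new pieces. Since the blocks of $I'$ do not meet, each waypoint lies on at most two new pieces. This gives the parameters $(3\ell+2,j+2)$.

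Let $\Sigma_i$ consist of the new pieces coming from the same block of $I'$ as $W_i$. Then $V_i$ lies within that block, which gives 1). On termination, $W_i$ meets no old piece, and it meets no new piece from another block. This gives 2). ∎

### C. The recursion

**Theorem 1.** For every block $W$, there is a concatenation of 14-routes that has the same ends as $W$, uses only edges of $W$, and visits each waypoint at most 976 times. It can be computed in polynomial time.

*Proof.* **Correctness.** Let $c=488$. We prove the following stronger claim by induction on the number of distinct waypoints of $W$. The theorem is the case $\Sigma=\emptyset$.

> For every block $W$ and every set $\Sigma$ of at most two pieces, there is a concatenation of 14-routes with the same ends as $W$ that uses only edges of $W$ and $\Sigma$. It visits each waypoint at most $2c$ times, and each waypoint of $\Sigma$ at most $c$ times.

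If $W$ has no waypoint, take $W$ itself. Otherwise we may assume that $W$ meets $\Sigma$. Indeed, if it does not, replace $\Sigma$ by one leg of $W$ containing a waypoint. The resulting walk uses only edges of $W$, so it does not meet the original $\Sigma$.

Regard $W$ as a $(1,3)$-itinerary. Apply Lemma 1 once for each piece of $\Sigma$, and then apply Lemma 2. The parameters are bounded successively by
$$(1,3),\qquad(24,6),\qquad(162,12),\qquad(488,14).$$
The blocks passed to Lemma 2 do not meet $\Sigma$, so no $V_i$ contains a waypoint of $\Sigma$. In particular, each $W_i$ has fewer waypoints than $W$.

Replace each $W_i$ by the walk that the induction hypothesis gives for $(W_i,\Sigma_i)$. That walk visits only waypoints in $V_i$. It begins and ends in stations, so no route becomes longer. A piece visits a waypoint at most once, so we can count the visits to a waypoint $v$ as follows.

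- If $v$ lies in no $V_i$, only the routes of the itinerary visit it, at most $c$ times. This covers all waypoints of $\Sigma$.
- If $v$ lies on $\Sigma_i$, these routes visit it at most $c$ times, and so does the replacement of $W_i$.
- If $v\in V_i$ is not on $\Sigma_i$, only the replacement of $W_i$ visits it, at most $2c$ times.

**Complexity.** Both lemmas are polynomial-time constructions, and every recursive call receives a sub-block of the original block. The children of a call have pairwise disjoint sets of waypoints, and some waypoint of the call belongs to none of them. Hence the number of nontrivial calls is at most the number of waypoints. ∎

## IV. Connecting All Stations

A witness must work from all winning states. We therefore need to connect every station to a common destination while retaining a constant bound at each waypoint.

A network is *rooted* at a station $\top$ if:

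- **(R1)** every other station is joined to $\top$ by a block;
- **(R2)** every initial segment of a leg that ends in a waypoint can be extended by one edge to a leg.

Condition (R2) will express that the agent can always abandon its path and head for some reload state or target.

A *plan* is a finite tree with edges directed towards the root. Its nodes are labeled by vertices of the network, and its edges by corresponding network edges. Each station labels exactly one node, and $\top$ labels the root.

**Theorem 2.** Every rooted network has a plan in which each waypoint labels at most 978 nodes, and the path from each non-root station node to the next station node spells a 15-route. Such a plan can be computed in polynomial time.

*Proof.* We grow the tree from its root. A station is *placed* if it labels a node, and $B$ denotes the set of waypoints that label nodes. Besides the two bounds in the statement, we maintain the following invariant: each $w\in B$ has a *designated* node, from which the path to the next station node consists of at most 14 pieces.

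To *attach* a walk to a node $u$ means to add a path spelling that walk, with last node $u$ and all other nodes fresh. While some station is unplaced, we perform a round as follows. Within a round, "placed" and $B$ refer to its beginning.

*Case 1: some leg from an unplaced station to a placed station avoids $B$.* Attach it to the node of its last station, and designate its waypoint nodes.

*Case 2: there is no such leg.* Form a digraph on the unplaced stations, with an arc for each leg that avoids $B$. Let $Z$ be a strongly connected component with no outgoing arc. (This choice is in the spirit of Edmonds' branching algorithm [8].) Every leg that starts in $Z$ and avoids $B$ ends in $Z$. By (R1), some leg $P$ starting at some $r\in Z$ must therefore contain a waypoint of $B$.

Let $w$ be the first such waypoint on $P$. Attach the segment of $P$ from $r$ to $w$ to the designated node of $w$. This connects $r$ by a 15-route. If the segment is a single edge, the round ends.

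Otherwise, its inner waypoints still need designated nodes. Let $v$ be the waypoint preceding $w$. By (R2), the segment from $r$ to $v$ extends by one edge to a leg $P'$. This leg avoids $B$, so it ends at some $r'\in Z$. We make two further attachments.

1. If $r'\ne r$, take a block from $r'$ to $r$ that avoids $B$ and has all its stations in $Z$. Apply Theorem 1 to it, and delete the portions between repeated stations. Attach the result to the node of $r$.
2. Attach $P'$ without its first vertex to the node of $r'$.

Every waypoint that received a node in this round occurs in one of these two attachments, and we designate such an occurrence.

In both cases, a round creates no nodes for waypoints already in $B$, and at most $1+976+1$ nodes for any other waypoint. Thus the bounds and the invariant are preserved. Each round takes polynomial time and places a station. ∎

## V. Positive and Almost-Sure Objectives

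Fix a CMDP, a target set $T$, and one of the problems positive reachability, almost-sure reachability and almost-sure Büchi. Put $\mathbf h=\mathbf z$ for positive reachability and $\mathbf h=\mathbf m$ otherwise.

For the Büchi problem, we change the fallback of each $s\in T$ with $\mathbf m(s)<\infty$ to an action that keeps $\mathbf m$ at $(s,\mathbf m(s))$. The first action of a winning strategy has this property.

### A. From a CMDP to a network

As with the hope values of [1], the agent aims at one outcome while staying prepared for all others. A *hope step* $(s,l)\xrightarrow{a}(t,l')$ is a transition of $\mathcal C$ with positive probability such that $a$ keeps $\mathbf h$ at $(s,l)$ and $l'\ge\mathbf m(t)$. A *hope path* is a sequence of consecutive hope steps.

**Lemma 3.** If $\mathbf m(s)\le l\le\mathit{cap}$, there is a hope path from $(s,l)$ to $T$.

*Proof.* Take a winning strategy and a compatible history that ends at its first visit to $T$. The continuation of the strategy after each prefix of this history is winning, so all levels along it are at least $\mathbf m$. After any alternative outcome of one of its steps, the continuation is safe. For the two almost-sure problems it is also winning. Hence each action on the history keeps $\mathbf h$. ∎

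The *stations* are the states $r\in R\setminus T$ with $\mathbf m(r)=0$, together with a station $\top$ that represents $T$. A state $s\notin R\cup T$ with $\mathbf m(s)<\infty$ is *ordinary*.

**Landing.** For each ordinary $s$, take a shortest hope path from $(s,\mathbf m(s))$ to $R\cup T$. Let $\tau(s)$ be its length, and call its first step the *landing step* of $s$.

Suppose that this step ends in $(t,l')$ with $t$ ordinary. Then $\mathbf m(t)\le l'\le\mathbf m(s)$. If equality holds throughout, then $\tau(t)<\tau(s)$. So the pair $(\mathbf m,\tau)$ decreases lexicographically, and successive landing steps lead from $s$ to a station, denoted by $\mathit{home}(s)$.

**Legs.** For each pair of stations $r\ne\top$ and $r'$, choose a nonempty hope path from $(r,0)$ to $r'$ with ordinary inner states, if one exists. We may take the inner states to be distinct, because deleting a cycle among them does not lower any later level.

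Let $\delta=\varepsilon\cdot\mathit{cap}/14$. Each chosen path becomes a leg with its own fresh edges, in which an inner configuration $(s,l)$ is represented by the waypoint $(s,\lfloor l/\delta\rfloor)$. The edge leaving this configuration has *nominal level* $l$. The first edge of the leg has nominal level $\mathit{cap}$.

For each inner configuration $(s,l)$ of a chosen path, we also add a *landing edge* of nominal level $l$ from its waypoint to $\mathit{home}(s)$. The initial segment up to this configuration, followed by the landing edge, is declared a leg as well.

The landing edges ensure (R2). Splitting the paths of Lemma 3 at reload states gives (R1). The network is therefore rooted at $\top$.

### B. From a plan to resource levels

Take the plan of Theorem 2. For each ordinary $s$, add a *landing node* $u_s$. If the landing step of $s$ leads to $t$, the parent of $u_s$ is $u_t$ when $t$ is ordinary, and the corresponding station node otherwise.

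Next, replace each plan node that has state $s$ and an outgoing landing edge by $u_s$, which inherits its children. The next station node reached from any plan node is unchanged, so the result is again a tree.

Each non-root node $u$ now has a state $s_u$, an action $a_u$ and a desired outcome $t_u\in\mathit{Succ}(s_u,a_u)$. Its parent $u^+$ has state $t_u$, or is the root if $t_u\in T$. Each state has at most
$$M=978\,(\lfloor14/\varepsilon\rfloor+1)+1$$
nodes. By induction on depth, define for non-root nodes
$$\eta(u)=\max\{\mathit{AV}(\mathbf h,s_u,a_u),\ \gamma(s_u,a_u)+\nu(u^+)\},$$
where $\nu(u)=0$ for station nodes and $\nu(u)=\eta(u)$ for all other nodes.

**Lemma 4.** We have $\nu(u_s)\le\mathbf m(s)$ for every ordinary $s$, and $\eta(u)\le\mathit{cap}_\varepsilon$ for every non-root station node $u$.

*Proof.* The first bound follows by induction along the landing steps, since the landing step of $s$ is a hope step from level $\mathbf m(s)$.

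For the second, fix the 15-route of a station, with its division into pieces. Suppose that the edge leaving a node $u$ on it has nominal level $l$, and that $i$ pieces follow the piece containing this edge. We show by backward induction that $\eta(u)\le l+i\delta$.

For a landing edge, $\eta(u)\le\mathbf m(s_u)\le l$. Otherwise the edge is a hope step. Then $\mathit{AV}(\mathbf h,s_u,a_u)\le l$, and it remains to show $\nu(u^+)\le l'+i\delta$ for $l'=l-\gamma(s_u,a_u)$.

- If $u^+$ is a station node, then $\nu(u^+)=0\le l'$.
- If the next edge belongs to the same piece, its nominal level is $l'$, and the induction hypothesis applies.
- If the next edge starts a new piece, its nominal level $l''$ satisfies $\lfloor l''/\delta\rfloor=\lfloor l'/\delta\rfloor$. Hence $\nu(u^+)\le l''+(i-1)\delta\le l'+i\delta$.

At the station we obtain $\eta(u)\le\mathit{cap}+14\delta=(1+\varepsilon)\mathit{cap}$, and $\eta(u)$ is an integer. ∎

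### C. The strategies

**Theorem 3.** Let $\mathcal C$ be any CMDP and $0<\varepsilon\le1$. For positive reachability, almost-sure reachability and almost-sure Büchi, there are $\varepsilon$-witnesses given by

1. a rule selector of width at most $M+1$, and
2. a transducer with at most $M+1$ memory states.

For the almost-sure problems, both reach $T$ from every $(s,d)$ with $d\ge\mathbf m(s)$ in at most $Hp^{-H}$ expected steps. Here $H=M|S|$, and $p$ is the least positive transition probability. Given $\mathbf z$ and $\mathbf m$, and in particular when $\mathcal C$ is decreasing, both can be computed in polynomial time.

*Proof.* Call a node $u$ *enabled* at $(s,l)$ if $s_u=s$ and $\nu(u)\le l$. The definition of $\eta$ and Lemma 4 give two facts about $\mathcal C_\varepsilon$.

- **(a)** If $u$ is enabled, then $a_u$ keeps $\mathbf h$. If the outcome is $t_u$, then $T$ is reached or $u^+$ is enabled.
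- **(b)** If $s\notin T$ and $l\ge\mathbf m(s)$, then the landing node or station node of $s$ is enabled at $(s,l)$.

**The selector.** Play the action of an enabled node of least depth, breaking ties in a fixed order. If no node is enabled, play the fallback. The border levels needed at $s$ are $0$ and the values $\nu(u)\le\mathit{cap}_\varepsilon$ of its nodes.

**The transducer.** Number the nodes of each state from 1, giving number 1 to its landing node or station node. The memory set is $\{0,\dots,M\}$, and the initial memory is 1.

If the memory is the number of a node $u$ of the current state, play $a_u$. Otherwise play the fallback. When a node $u$ was used and the outcome is $t_u\notin T$, set the memory to the number of $u^+$. In all remaining cases, set it

- to 0, for positive reachability;
- to 1, for almost-sure Büchi;
- for almost-sure reachability, to 0 if the memory is 0 or the current state is in $T$, and to 1 otherwise.

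By (a) and (b), whenever the memory names a node, that node is enabled. For Büchi, this also uses that the fallback keeps $\mathbf m$ on $T$.

**Correctness.** For the reachability problems, every action played by either strategy keeps $\mathbf z$, so both are safe. For almost-sure reachability, the level moreover stays at least $\mathbf m$ until $T$ is reached. For Büchi, it stays at least $\mathbf m$ forever, which also gives safety.

Start at a level of at least $\mathbf m$. While the desired outcomes occur, the depth of the node in use strictly decreases. Thus $T$ is reached within $H$ steps with probability at least $p^H$. This proves positive reachability. For the almost-sure problems, the same estimate holds after every history that has not yet reached $T$, and for Büchi after every history. The objectives and the bound on the expected time follow.

**Complexity.** A hope step remains possible at higher levels. So the required hope paths can be found by at most $|S|$ Bellman–Ford rounds, which record the highest attainable level at each state. The network has polynomial size, and Theorem 2 applies. ∎

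### D. Optimality

The following construction is the ladder of [6, Fig. 1] with a random corridor inserted.

**Theorem 4.** Let $k\ge3$, $n\ge1$ and $0\le\varepsilon<1/(k-1)$. There is a decreasing CMDP with $k+1$ reload states and $n+k+2$ states such that, for each of the three problems, every $\varepsilon$-witness plays $k$ different actions in one state. For the almost-sure problems, every $\varepsilon$-witness needs at least $2^{kn}$ expected steps from some winning configuration.

*Proof.* Fix any integer $U\ge1$ and let $\mathit{cap}=(k-1)U$. The reload states are $r_1,\dots,r_{k+1}$. The last one is the target and has a self-loop of consumption 1. The other states are $c_1,\dots,c_{n+1}$, and the transitions are as follows.

- For $i\le k$, the state $r_i$ leads to $c_1$ with consumption $(k-i)U$.
- For $j\le n$, the state $c_j$ leads to $c_{j+1}$ or to $r_1$, each with probability $1/2$, with consumption 0.
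- In $c_{n+1}$, the action $a_i$, for $1\le i\le k$, leads to $r_{i+1}$ with consumption $(i-1)U$.

Only in $c_{n+1}$ does the action matter. The CMDP is decreasing because $k\ge3$. Playing $a_i$ when the last reload was $r_i$ wins all three problems from $(r_1,0)$.

In $\mathcal C_\varepsilon$, an agent coming from $r_i$ enters $c_{n+1}$ with level less than $iU$. It can thus advance to a higher reload only by playing $a_i$. Every safe path from $r_1$ to the target uses all $k$ actions and contains $kn$ consecutive successful coin tosses. The expected wait for such a sequence is at least $2^{kn}$. ∎

For $0<\varepsilon<1/2$, take $k=\lceil1/\varepsilon\rceil$ and $n\ge k$. This shows that both $M=O(1/\varepsilon)$ and the exponent $H=O(|S|/\varepsilon)$ have optimal order. For $\varepsilon=0$ and $k=n$, we get $|R|-1$ actions and $2^{\Omega(|S|^2)}$ expected steps.

## VI. Sure Reachability

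For sure reachability, every outcome must make progress, so a tree of desired outcomes no longer suffices. In this section $\mathcal C$ is decreasing, and $\mathbf m$ refers to sure reachability.

### A. A logarithmic upper bound

For $G\subseteq R\setminus T$, define a vector $\mathbf d_G$ as follows. It equals $\mathbf z$ on $T$, $0$ on $G$, and $\infty$ on the other reload states. For $s\notin R\cup T$, it is the least $l\le\mathit{cap}$ (or $\infty$) from which the agent can surely reach $R\cup T$, entering it first at a state $t$ with level at least $\mathbf d_G(t)$.

At such a state $s$, a finite value satisfies $\mathbf d_G(s)=\min_a\mathit{AV}(\mathbf d_G,s,a)$. If we charge the terminal values as the consumption of one final step, this becomes the non-reloading reachability problem, which is solvable in polynomial time [1, Sec. IV-A].

Build a maximal list $r_1,\dots,r_N$ of distinct states of $R\setminus T$ such that
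$$\min_a\mathit{AV}(\mathbf d_j,r_j,a)\le\mathit{cap},\qquad\text{where }\mathbf d_j=\mathbf d_{\{r_1,\dots,r_{j-1}\}}.$$

**Lemma 5.** We have $\mathbf d_1\ge\mathbf d_2\ge\dots\ge\mathbf d_{N+1}=\mathbf m$.

*Proof.* Monotonicity is clear. By induction, every listed state is winning, so $\mathbf d_j\ge\mathbf m$.

By König's lemma, a strategy winning sure reachability reaches $T$ within a bounded number of steps. Suppose that some winning state of $R\setminus T$ is unlisted, and choose one for which this bound can be made smallest. Under a corresponding strategy, the next state of $R\cup T$ is a target with level at least $\mathbf z$, or a winning reload state with a smaller bound. The latter is listed. So the list could be extended, a contradiction. Thus all winning states of $R\setminus T$ are listed, and $\mathbf d_{N+1}\le\mathbf m$. ∎

**Theorem 5.** Let $\mathcal C$ be decreasing, $0<\varepsilon\le1$ and $L=\lceil\log_2(|R|+2)\rceil$. Sure reachability has an $\varepsilon$-witness given by a selector of width at most $2L/\varepsilon+L+2$, and one given by a transducer with at most that many memory states. Both can be computed in polynomial time.

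*Proof.* We use the indices $1\le j\le2^L$, putting $\mathbf d_j=\mathbf m$ for $j>N$. Let $\pi(j)$ be the exponent of the largest power of 2 dividing $j$, as in binary indexed trees [9]. Between two indices with equal $\pi$ there is one with larger $\pi$. Let $\lambda=\varepsilon\cdot\mathit{cap}/L$ and
$$E_j(s)=\mathbf d_j(s)+\lambda\,(L-\pi(j)).$$

**Size.** Call $j$ *retained* at $s$ if $E_j(s)$ is finite and smaller than $E_i(s)$ for all $i<j$. Fix $s$ and put $\psi_j=\mathbf d_j(s)-\lambda\pi(j)/2$. For retained indices $i<j$, we claim that $\psi_i-\psi_j\ge\lambda/2$.

- If $\pi(i)<\pi(j)$, this follows from $\mathbf d_i\ge\mathbf d_j$.
- If $\pi(i)>\pi(j)$, it follows from $\mathbf d_i(s)-\mathbf d_j(s)>\lambda(\pi(i)-\pi(j))$.
- If $\pi(i)=\pi(j)$, take $i<i'<j$ with larger $\pi$. Then $E_{i'}(s)>E_j(s)$ gives $\mathbf d_i(s)\ge\mathbf d_{i'}(s)>\mathbf d_j(s)+\lambda$.

All finite values $\psi_j$ lie in $[-\lambda L/2,\mathit{cap}]$. Hence at most $2L/\varepsilon+L+1$ indices are retained.

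**The selector.** Call $j$ *enabled* at $(s,l)$ if $\lfloor E_j(s)\rfloor\le l$. For $s\notin R\cup T$, use the least enabled index $j$, which is necessarily retained, and play an action attaining $\mathbf d_j(s)$. In $r_j$, use index $j$ and play an action $a$ with $\mathit{AV}(\mathbf d_j,r_j,a)\le\mathit{cap}$. In all other situations, play the fallback.

**Correctness.** After a step using index $j$, that index is enabled at every successor. For a step from $r_j$, this holds because $\lambda L=\varepsilon\cdot\mathit{cap}$. As $\mathbf d_j\ge\mathbf z$, all actions played keep $\mathbf z$, and the strategy is safe.

Since $E_{2^L}=\mathbf m$, an index is available at every winning initial configuration outside $T$. Until $T$ is reached, the index in use never increases. It strictly decreases on entering a reload state, because the only states of $R\setminus T$ where $\mathbf d_j$ is finite are $r_1,\dots,r_{j-1}$. A run avoiding $T$ would therefore be safe while reloading only finitely often. This is impossible in a decreasing CMDP.

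**The transducer.** Outside $R\cup T$, store the position of the current index among those retained at the current state, counted from the largest. Start in position 1. The largest retained index minimizes $E_j(s)$, so it is enabled initially. In $r_j$, the index is determined by the state.

On moving with index $j$ to $t\notin R\cup T$, change to the least $i$ with $E_i(t)\le E_j(t)$. This index is retained, enabled and at most $j$. After visiting $T$, use one further memory state to play fallbacks forever. The same correctness argument applies. All these objects are computed directly from the polynomially many vectors $\mathbf d_j$. ∎

### B. A matching lower bound

As in [6], we make the agent choose repeatedly between losing progress and losing resource. The following family of tuples arranges these choices using few reload states.

Let $J$ be an interval of $2^{\alpha+n}-1$ integers. We define a set $F(J,\alpha,n)$ of strictly decreasing $n$-tuples. It contains only the empty tuple if $n=0$, and it is empty if $\alpha=0<n$. Otherwise, let $c$ be the middle element of $J$, and let $J^+$ and $J^-$ be the intervals above and below it. Put
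$$F(J,\alpha,n)=F(J^+,\alpha-1,n)\ \cup\ \{(c,x)\mid x\in F(J^-,\alpha,n-1)\}.$$
By induction, this set has at most $2^{\alpha+n}$ elements.

If a tuple $x$ is given a *color* $i\in\{1,\dots,n\}$, we call $x_1,\dots,x_{i-1}$ its *head* and $x_i,\dots,x_n$ its *tail*.

**Lemma 6.** For $n\ge1$ and every coloring of $F(J,\alpha,n)$, there are $j\in J$ and tuples $x^1,\dots,x^\alpha$ in this set such that:

1. their colors are nonincreasing;
2. all entries of their heads exceed $j$;
3. $j$, followed by their tails in order, is a strictly decreasing sequence.

*Proof.* We use induction on $\alpha+n$. For $\alpha=0$, take any $j\in J$. Let $\alpha>0$. If some tuple beginning with $c$ has color 1, append it to the sequence obtained from $F(J^+,\alpha-1,n)$.

Otherwise $n\ge2$. Give each $x\in F(J^-,\alpha,n-1)$ the color of $(c,x)$ minus one. Apply the induction hypothesis and prepend $c$ to each resulting tuple. The tails are unchanged, and $c>j$. ∎

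**Theorem 6.** Let $0<\varepsilon\le1/4$ and $\rho\ge\varepsilon^{-2}$. There is a decreasing CMDP with at most $\rho$ reload states and $\rho^{O(1/\varepsilon)}$ states in which every $\varepsilon$-witness for sure reachability plays at least $(\log_2\rho)/(32\varepsilon)$ different actions in one state.

*Proof.* **Parameters.** Put
$$g=\lfloor1/(4\varepsilon)\rfloor,\quad n=\lfloor\log_4(\rho/g)\rfloor,\quad k=gn,\quad N=g(4^n-1),\quad U=2N.$$
Then $N+1\le\rho$, $g\ge1/(8\varepsilon)$ and $n\ge\log_4(\varepsilon\rho)\ge(\log_2\rho)/4\ge1$. It suffices to force $k$ different actions.

Divide the positions $1,\dots,k$ into $g$ consecutive groups of size $n$. Set $w_0=0$ and
$$w_{(b-1)n+i}=2(b-1)n+i\qquad(1\le b\le g,\ 1\le i\le n).$$
Thus $w$ increases by 1 within a group and by $n+1$ between groups. Let $\mathit{cap}=w_kU+N$, which is less than $2gnU$.

Divide $\{1,\dots,N\}$ into intervals $J_1>\dots>J_g$ of size $4^n-1$. A *hub* is a $k$-tuple obtained by concatenating one tuple from each $F(J_b,n,n)$, in order. There are at most $4^{gn}$ hubs.

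**The CMDP.** The reload states are $r_0,\dots,r_N$. The target is $r_0$, with a self-loop of consumption 1. The other states are the hubs and the states $y(c,i)$ and $y'(c,i)$ for $1\le c\le N$ and $1\le i\le k$. We write $y(c,0)$ for $r_{c-1}$. The action matters only in hubs.

- For $c\ge1$, the state $r_c$ leads to $y(c,k)$ with consumption 0.
- From $y(c,i)$, with consumption 0, the successor is uniformly distributed over $y'(c,i)$ and all hubs $x$ with $x_i<c$.
- The state $y'(c,i)$ leads to $y(c,i-1)$ with consumption $(w_i-w_{i-1})U$.
- In a hub $x$, the action $a_i$, for $1\le i\le k$, leads to $y(x_i,i)$ with consumption 1.

Every cycle other than the target loop passes through a hub or a state $y'$, so the CMDP is decreasing.

Consider the strategy that plays $a_i$ in a hub entered from $y(c,i)$. Each hub visit decreases $c$. Starting in $r_c$, the agent therefore consumes at most $w_kU+N$ before reaching a reload state of smaller index. Hence all reload states are winning in $\mathcal C$.

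**A missing action.** Suppose that, in every hub, some $\varepsilon$-witness $\sigma$ never plays at least one of the actions. Call such an action *missing*.

There is a group $b$ such that every tuple of $F(J_b,n,n)$ is the $b$-th component of a hub with a missing action in group $b$. Otherwise, we could concatenate one counterexample from each group and obtain a hub with no missing action.

For each tuple, fix such a hub and action, and color the tuple by the position of the action within the group. Lemma 6 gives $j\in J_b$ and hubs $x^1,\dots,x^n$ with missing actions at positions $i_1\ge\dots\ge i_n$ in group $b$. All entries of $x^q$ before position $i_q$ exceed $j$, including those in earlier groups.

**A losing run.** Define the *surplus* of a configuration $(y(c,i),l)$ as $l-w_iU$. To *descend* means to select the outcomes $y'$. Descending preserves the surplus, and a complete descent with negative surplus exhausts the resource.

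Start in any $r_c$ with $c\ge j$. In $\mathcal C_\varepsilon$, the surplus at $y(c,k)$ is at most $N+\varepsilon\cdot\mathit{cap}<nU$. For $q=1,\dots,n$, descend to position $i_q$ and then select the hub $x^q$. For $q=1$ this is possible because $x^1_{i_1}<j\le c$. The strategy plays some $a_i$ with $i\ne i_q$.

- If $i<i_q$, then $x^q_i>j$. Descend completely. This exhausts the resource or reaches a reload state of index at least $j$.
- If $i$ lies in a later group, the surplus drops by more than $nU$. Descend completely, exhausting the resource.
- If $i>i_q$ lies in group $b$, the surplus drops by more than $U$. When $q<n$, Lemma 6 gives $i>i_{q+1}$ and $x^q_i>x^{q+1}_{i_{q+1}}$, so we can continue with the next hub.

If the third case occurs $n$ times, the surplus is negative, and a complete descent exhausts the resource. So from every $r_c$ with $c\ge j$, some compatible continuation exhausts the resource or returns to this set of reload states without visiting $r_0$. Repeating from $r_N$ gives a compatible run that is unsafe or avoids the target. This contradicts the choice of $\sigma$. ∎

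## VII. Conclusion & Future Work

Multiplying the capacity by $1+\varepsilon$ lets $O(1/\varepsilon)$ memory states replace the resource counter for the positive and almost-sure objectives of [1], and this order is optimal. For sure reachability in decreasing CMDPs, an additional factor logarithmic in the number of reload states is sufficient. It is also necessary in the range covered by Theorem 6.

The constant in Theorem 3 is large: the proof gives about $14{,}000/\varepsilon$ memory states, against a lower bound of about $1/\varepsilon$. Narrowing this gap is the main step towards practical use. Our results concern deterministic strategies and a single resource, and we do not know whether a bound independent of the model also holds for a fixed number of independently reloaded resources.

## References

[1] F. Blahoudek, P. Novotný, M. Ornik, P. Thangeda, and U. Topcu, "Efficient strategy synthesis for MDPs with resource constraints," arXiv:2105.02099, 2021.

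[2] F. Blahoudek, T. Brázdil, P. Novotný, M. Ornik, P. Thangeda, and U. Topcu, "Qualitative controller synthesis for consumption Markov decision processes," in *CAV*, 2020. arXiv:2005.07227.

[3] T. Brázdil, K. Chatterjee, A. Kučera, and P. Novotný, "Efficient controller synthesis for consumption games with multiple resource types," in *CAV*, 2012. arXiv:1202.0796.

[4] T. Brázdil, D. Klaška, A. Kučera, and P. Novotný, "Minimizing running costs in consumption systems," in *CAV*, 2014. arXiv:1402.4995.

[5] M. Ajdarów, J. C. A. Main, P. Novotný, and M. Randour, "Taming infinity one chunk at a time: Concisely represented strategies in one-counter MDPs," arXiv:2503.00788, 2025.

[6] N. Fijalkow, F. Horn, D. Kuperberg, and M. Skrzypczak, "Trading bounds for memory in games with counters," in *ICALP*, 2015. arXiv:1709.03121.

[7] M. Vanden Boom, "Weak cost monadic logic over infinite trees," in *MFCS*, 2011.

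[8] J. Edmonds, "Optimum branchings," *J. Res. Nat. Bur. Standards*, vol. 71B, pp. 233–240, 1967.

[9] P. M. Fenwick, "A new data structure for cumulative frequency tables," *Software: Practice and Experience*, vol. 24, no. 3, pp. 327–336, 1994.
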